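# Limits of Data Summarization for Nonparametric Posteriors: Gaussian Dirichlet Process Mixtures in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-Means, the small-variance limit of the Gaussian Dirichlet process mixture, admits small coresets, and it has been suggested that the mixture itself does too. We ask how small *any* summary of the data can be if the posterior over the mixing measure is to be recovered from it in total variation. Suppose that $n$ observations are drawn from the model, with unit spherical noise, base variance $\rho$ and dimension $d\sim\gamma\ln n$. For every sufficiently small fixed expected error, we show that $n^{\mathcal E(\gamma,\rho)+o(1)}$ bits are necessary and sufficient, and we give $\mathcal E$ in closed form. For suitable $\gamma$ and $\rho$ the exponent is arbitrarily close to one, and every summary of smaller exponent has error tending to one. Thus a well-specified sample with $O(\log n)$ clusters in $O(\log n)$ dimensions can be almost incompressible.

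## 1. Introduction

A Bayesian nonparametric model lets the data decide how many parameters are needed. One may therefore hope that the data can be replaced by a summary whose size is governed by the number of parameters actually used.

Bachem, Lucic & Krause (2015) realized this hope for DP-Means, the clustering objective that Kulis & Jordan (2012) derive from the Gaussian Dirichlet process (DP) mixture. Their sampling construction has size polynomial in the dimension and in a data-dependent number of centers. They present it as a step towards scalable inference in general nonparametric models, and name the log-likelihood of the Gaussian DP mixture as a further target.

We determine how far this program can go when the goal is the posterior and the dimension is logarithmic. The setting is favorable: the data come from the model, the hyperparameters are known, and computation is unlimited. Even so, the number of clusters does not govern the size of the summary. A Dirichlet process has atoms at every scale of weight, and some are just heavy enough to leave evidence in the sample but too light to be located. The posterior records where such atoms might be, and this record is expensive.

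**Related Work.** Coreset sizes for Euclidean K-Means are known up to logarithmic factors (Cohen-Addad et al., 2022; Huang et al., 2024; Hu et al., 2026). Feldman et al. (2011) give multiplicative approximations for mixtures with a bounded number of components.

Coresets for posteriors were introduced by Huggins et al. (2016). The general lower bounds we know of are linear in the dimension (Manousakas et al., 2020; Campbell, 2024). Campbell also proves a bound linear in $n$, but only for importance-weighted constructions. These results concern weighted subsets of the data.

The closest work on unrestricted summaries is that of Hayashi & Tan (2018). They show that approximate sufficient statistics for a regular $k$-parameter family take about $\frac k2\log_2 n$ bits. Bansal et al. (2026) study information rates of posterior summaries and give general small-ball converses. Memory lower bounds for testing Gaussian mixtures (arXiv:2612.42591) concern streaming algorithms, whereas our encoder sees the whole sample. We are not aware of an earlier determination of the summary size for a nonparametric mixture posterior.

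Several ideas in our proofs come from elsewhere. Miller & Harrison (2013) showed that extra clusters persist in DP mixture posteriors. The distinction between dense and sparse detection is due to Ingster (1997) and Donoho & Jin (2004). The principle that a short message cannot inform about many nearly uncorrelated alternatives appears in Shamir (2014) and Dagan & Shamir (2018). Our spectral truncation is the typical-subspace argument of Schumacher (1995).

**Our Contributions.** For data drawn from the model in dimension $d\sim\gamma\ln n$, we:

- prove a lower bound on every summary that approximates the posterior in total variation,
- construct summaries, not computationally efficient, whose size has the same exponent for all $\gamma,\rho>0$, and
- deduce that no bound $n^{1-\eta}$ with fixed $\eta>0$ holds for all $\gamma$ and $\rho$.

## 2. Background

**Gaussian DP mixtures.** Fix $\alpha,\rho,\gamma>0$ and let $n\to\infty$ with $d/\ln n\to\gamma$. Write $\varphi_q$ for the density of $N(q,I_d)$, and let $H=N(0,\rho I_d)$. Any other known noise variance reduces to this case by scaling. The mixing measure is

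$$G=\sum_{j\ge1}w_j\delta_{q_j}\sim\Pi=\mathrm{DP}(\alpha,H),\qquad w_1>w_2>\cdots,$$

where the $q_j$ are i.i.d. from $H$ and independent of the weights. Given $G$, the data $X=(x_1,\dots,x_n)$ are i.i.d. with density $f_G=\sum_jw_j\varphi_{q_j}$. We write $\Pi_X$ for the posterior of $G$.

Unless stated otherwise, probabilities refer to this joint law, and *whp* means with probability $1-o(1)$. Whp the sample comes from $(\alpha+o(1))\ln n$ distinct atoms.

**Coresets.** A coreset is a finite set $\mathcal C\subset\mathbb R^d$ with weights $v_c\ge0$. Its posterior is proportional to $\prod_{c\in\mathcal C}f_G(c)^{v_c}\,\Pi(dG)$.

## 3. Summaries for DP mixtures

We allow the summary to be any bit string.

**Definition 3.1.** A *$b$-bit summary* consists of at most $2^b$ probability distributions $\nu_\sigma$ over mixing measures and a measurable encoder $X\mapsto\sigma(X)$. Its *error* is $\mathbb E\,\mathrm{TV}(\Pi_X,\nu_{\sigma(X)})$.

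Shared randomness would not help, since one can fix its best outcome.

### 3.1. A first obstruction for the log-likelihood

The literal analogue of a DP-Means coreset for unbounded queries fails for a simple reason. For finitely supported $G'$, define

$$\mathrm{cost}(\mathcal C,G')=\sum_{c\in\mathcal C}v_c\ln\frac{\varphi_0(0)}{f_{G'}(c)}+\lambda\,|\mathrm{supp}\,G'|.$$

**Proposition 3.2.** Fix $\epsilon,\eta\in(0,1)$. Let $\gamma>2\frac{1+\epsilon}{1-\epsilon}$ and $0\le\lambda\le n^{o(1)}$. Whp, every coreset that preserves $\mathrm{cost}(X,G')$ within a factor $1\pm\epsilon$ for all finitely supported $G'$ has more than $n^{1-\eta}$ points.

*Proof.* Let $z_i$ be the noise vector of $x_i$. For fixed $G'$, the product $\prod_if_{G'}(x_i)/\varphi_0(z_i)$ has mean one. There are $e^{o(n)}$ uniform distributions on multisets of at most $n^{1-\eta}$ points from an $n^{-2}$-grid in the ball of radius $2d$. By Markov's inequality and a union bound, whp each costs at least $\frac12\sum_i|z_i|^2-o(n)=(1-o(1))nd/2$.

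Whp the data lie in the ball of radius $d$. Projecting atoms onto that ball does not increase the cost, and rounding them to the grid changes the log-likelihood by $o(1)$. The bound therefore holds for arbitrary locations.

Suppose $|\mathcal C|\le n^{1-\eta}$. Sending a single atom to infinity shows that $\sum_cv_c\le(1+\epsilon)n$. If $G'$ is uniform on $\mathcal C$, then $\mathrm{cost}(\mathcal C,G')\le(1+\epsilon)n\ln n+o(n)$. This contradicts the assumption on $\gamma$. □

The argument uses the form of a coreset and a query built to overfit it. It leaves open whether another kind of summary could support inference.

### 3.2. The optimal size of a summary

Let $\xi>0$ solve $\xi(1+\xi)=\rho$, and put $S(\rho)=(1+\xi)\ln(1+\xi)-\xi\ln\xi$. Define

$$
\mathcal E_{\rm pts}=\begin{cases}
1-\frac\gamma2\big(5\rho-\ln(1+4\rho)\big),&\gamma\rho\le 2/5,\\[2pt]
\frac\gamma2\ln(1-\rho+2/\gamma),&2/5\le\gamma\rho\le1,\\[2pt]
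1-\frac\gamma2\big(2\rho-\ln(1+\rho)\big),&\gamma\rho\ge1,
\end{cases}
$$

and

$$\mathcal E=\mathcal E(\gamma,\rho)=\max\big\{0,\ \min\{\gamma S(\rho),\ \mathcal E_{\rm pts}\}\big\}.$$

**Theorem 3.3.** Fix $0<\eta<\mathcal E$. Every summary with at most $n^{\mathcal E-\eta}$ bits has error $1-o(1)$ if $\gamma\rho<1$, and error at least $1-e^{-\alpha}-o(1)$ if $\gamma\rho\ge1$.

*Proof sketch.* We find an atom at the threshold of detectability and reveal everything except its location. A test flags the true location and only a small fraction of the others. The posterior concentrates on the flagged set, but its density is not too large, so a good approximation must cover much of that set. A concentration inequality shows that a fixed distribution with similarly bounded density does so with doubly exponentially small probability. A union bound over the $2^b$ distributions finishes the argument. See Section 6.2.

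**Theorem 3.4.** For all fixed $\alpha,\rho,\gamma,\eta>0$ there is a summary with at most $n^{\mathcal E+\eta}$ bits and error $o(1)$.

*Proof sketch.* The data determine the heavy atoms accurately, so their effect on the likelihood is described by $\mathrm{poly}(d)$ numbers. The evidence about light atoms lies in a region with about $n^{\mathcal E_{\rm pts}}$ observations, which we can store. When $\gamma\rho<2/5$, this evidence is also nearly linear in the empirical measure, and about $n^{\gamma S(\rho)}$ linear statistics capture it. See Section 6.3.

### 3.3. Consequences

**Corollary 3.5.** For every $\eta>0$ there are $\rho,\gamma>0$ such that, for every $\alpha$, all summaries with at most $n^{1-\eta}$ bits have error $1-o(1)$.

*Proof.* Take $\gamma=1/S(\rho)$. As $\rho\to0$ we have $S(\rho)\sim\rho\ln(1/\rho)$. Hence $\gamma\rho\to0$ and $\mathcal E\ge1-\frac52\gamma\rho\to1$. □

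**Corollary 3.6.** The error bounds of Theorem 3.3 hold for the posteriors of coresets with at most $n^{\mathcal E-\eta}$ points, provided that their weights and coordinates are bounded by a fixed power of $n$. The points need not be data points.

*Proof.* Let $\mathcal T$ be the set of $G$ that give mass at least $1/2$ to the ball of radius $d$. For $G\in\mathcal T$, Jensen's inequality gives, as in Jiang & Zhang (2009),

$$|\nabla\ln f_G(x)|^2\le2\ln\frac{\varphi_0(0)}{f_G(x)}\le(|x|+d)^2+2.$$

Rounding all weights and coordinates to $O(\ln n)$ bits thus changes the weighted log-likelihood by $o(1)$, uniformly on $\mathcal T$. Let the decoder output the rounded coreset posterior conditioned on $\mathcal T$. This increases the error by at most $\Pi(\mathcal T^c)+o(1)=o(1)$. Now apply Theorem 3.3 with $\eta/2$. □

## 4. Numerical values

Table 1 evaluates the asymptotic formula.

*Table 1. The optimal exponent for several parameter values.*

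| $\rho$ | $\gamma$ | $\gamma S(\rho)$ | $\mathcal E_{\rm pts}$ | $\mathcal E$ |
|---|---|---|---|---|
| 1 | 0.1 | 0.11 | 0.83 | 0.11 |
| 1 | 0.36 | 0.39 | 0.39 | 0.39 |
| 1 | 1 | 1.08 | 0.35 | 0.35 |
| 1 | 2 | 2.15 | −0.31 | 0 |
| 0.1 | 2.5 | 0.79 | 0.80 | 0.79 |
| 0.01 | 16 | 0.89 | 0.91 | 0.89 |

For every $\rho$ and all sufficiently small $\gamma$, the optimal size is $e^{(S(\rho)+o(1))d}$, which is exponential in the dimension. The size is not monotone in $d$, however. The exponent vanishes once $\gamma\ge2/(2\rho-\ln(1+\rho))$.

## 5. Conclusion

We have found the exponent of the smallest summary that preserves the Gaussian DP mixture posterior, for well-specified data in logarithmic dimension. Whenever $\mathcal E>0$, no summary of size polynomial in the number of clusters, the dimension and $\log n$ exists.

The obstruction comes from atoms of weight below $n^{-1/2}$. Theorem 3.3 does not exclude small summaries for density estimation, for the large clusters alone, or for producing a single posterior draw. We also do not know for which parameters coresets attain the exponent $\mathcal E$.

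## References

Arratia, R., Barbour, A. D., and Tavaré, S. Poisson process approximations for the Ewens sampling formula. *Annals of Applied Probability*, 1992.

Bachem, O., Lucic, M., and Krause, A. Coresets for nonparametric estimation — the case of DP-Means. In *ICML*, 2015.

Bansal, V., Sharma Poudel, P., and Scott, J. G. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703, 2026.

Campbell, T. General bounds on the quality of Bayesian coresets. In *NeurIPS*, 2024.

Cohen-Addad, V., Larsen, K. G., Saulpic, D., and Schwiegelshohn, C. Towards optimal lower bounds for k-median and k-means coresets. In *STOC*, 2022.

Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. In *COLT*, 2018.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

Feldman, D., Faulkner, M., and Krause, A. Scalable training of mixture models via coresets. In *NIPS*, 2011.

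Hayashi, M. and Tan, V. Y. F. Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory*, 2018.

Hu, J., Huang, L., Li, J., and Xu, B. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

Huang, L., Li, J., and Wu, X. On optimal coreset construction for Euclidean (k,z)-clustering. In *STOC*, 2024.

Huggins, J., Campbell, T., and Broderick, T. Coresets for scalable Bayesian logistic regression. In *NIPS*, 2016.

Ingster, Y. I. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 2009.

Kingman, J. F. C. *Poisson Processes*. Oxford University Press, 1993.

Kulis, B. and Jordan, M. I. Revisiting k-means: New algorithms via Bayesian nonparametrics. In *ICML*, 2012.

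Manousakas, D., Xu, Z., Mascolo, C., and Campbell, T. Bayesian pseudocoresets. In *NeurIPS*, 2020.

Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Miller, J. W. and Harrison, M. T. A simple example of Dirichlet process mixture inconsistency for the number of components. In *NIPS*, 2013.

Rasmussen, C. E. and Williams, C. K. I. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Schumacher, B. Quantum coding. *Physical Review A*, 1995.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## 6. Appendix

Section 6.1 collects estimates used in both directions. Sections 6.2 and 6.3 prove the two theorems. Throughout, $n$ is large. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\alpha,\rho,\gamma$. The constant $c'>0$ and the polynomials $\mathrm{poly}(d)$ may also depend on the small parameters $\eta,\kappa,\delta$.

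### 6.1. Geometry of a typical mixture

Let $s=\rho d/2$, and let $t$ be the point of $[1,2]$ closest to $\sqrt{((\ln n)/s-1)_+}$. Put

$$m=ne^{-(t^2+1)s},\qquad a=\max\{1,\sqrt m\},\qquad\beta=\frac an\,e^{(t-1)^2s},$$

$$D_0=(1+t^2\rho)^{d/2},\qquad N=mD_0,\qquad R=e^{S(\rho)d}.$$

Then $N=n^{\mathcal E_{\rm pts}+o(1)}$ and $R=n^{\gamma S(\rho)+o(1)}$. Informally, $\beta$ is the detection threshold. An atom of weight $\beta$ at $q$ is detected through observations near $tq$, where it contributes $a$ points against a background of $m$.

There are three regimes:

- $t=2$, $m\ge1$ and $\beta=n^{-1/2}e^{-3s/2}$;
- $1<t<2$, $m=1$ and $\beta=e^{-2ts}$;
- $t=1$, $m\le1$ and $\beta=1/n$.

In each of them, substitution gives

$$n\beta^te^{(t^2-1)s}=1,\qquad a\beta\ge e^{-2ts},\qquad\beta\sqrt n\le e^{-cd},\qquad\beta\le e^{-2s}\max\{1,1/m\}.\tag{1}$$

We use four standard facts about the Dirichlet process (Kingman, 1993; Arratia et al., 1992).

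- We may write $w_j=v_j/W$, where the $(v_j,q_j)$ form a Poisson process of intensity $\alpha v^{-1}e^{-v}dv\,H(dq)$ and $W=\sum_jv_j\sim\mathrm{Gamma}(\alpha)$.
- The expected number of weights in an interval is the integral of $\alpha w^{-1}(1-w)^{\alpha-1}$ over it.
- By stick-breaking, $\mathbb E\sum_{j>k}w_j\le(\alpha/(1+\alpha))^k$.
- The number of atoms that generate exactly one observation converges in law to $\mathrm{Poisson}(\alpha)$.

Let $K=d^2$ and $k_0=\lceil\sqrt d\rceil$. Call $G$ *typical* if

$$w_{k_0}\ge e^{-d^{0.6}},\qquad w_K\ge e^{-d^3},\qquad\sum_{j>K}w_j\le e^{-d^{1.5}},$$

$$|\langle q_j,q_k\rangle-2s\mathbf 1_{j=k}|\le d^{0.6}\quad\text{for all }j,k\le K.$$

The number of $v_j$ above a small level $v$ is Poisson with mean $\alpha\ln(1/v)+O(1)$. Together with stick-breaking and Gaussian tail bounds, this shows that $G$ is typical whp.

For typical $G$, let $\bar q$ be the average of $q_1,\dots,q_{k_0}$, and let $g=e^{-s}\varphi_{\bar q}$. Call a function $f$ a *background* if $f\ge d^{-1}\sum_{k\le k_0}w_k\varphi_{q_k}$. For $j\le K$ define $u_j=tq_j-(t-1)\bar q$ and

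$$A_j(\Delta)=\big\{u_j+z:\ \big||z|^2-d\big|\le\Delta,\ \ |\langle z,q_k\rangle|\le\Delta\text{ for all }k\le K\big\}.$$

Finally, let $p=\int\varphi_{tq}H(dq)$ be the density of $N(0,(1+t^2\rho)I_d)$.

**Lemma 6.1.** Let $G$ be typical, $j\le K$, and $f$ a background. For $w>0$ put $y=w\varphi_{q_j}/f$.

(i) Everywhere, $g\le e^{O(d^{0.6})}f$ and $nfy^t\le e^{O(d^{0.6})}(w/\beta)^t\varphi_{u_j}$.

(ii) Let $d^{0.6}\le\Delta\le d$. Then $\int_{A_j(\Delta)^c}\varphi_{u_j}\le4Ke^{-c\Delta^2/d}$. On $A_j(\Delta)$, up to factors $e^{O(\Delta)}$,

$$\varphi_{u_j}\approx\varphi_{tq_j}\approx D_0p,\qquad n\beta\varphi_{q_j}\approx a\varphi_{u_j},\qquad n\varphi_{q_k}\approx ng\approx m\varphi_{u_j}\quad(k\le K,\ k\ne j).$$

In particular, $y\le e^{O(\Delta)}(w/\beta)(a/m)$ there.

*Proof.* Both $|\bar q|^2$ and $\langle\bar q,q_k\rangle$ for $k\le K$ are $O(d^{0.6})$. The arithmetic-geometric mean inequality gives

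$$f\ge d^{-1}w_{k_0}\prod_{k\le k_0}\varphi_{q_k}^{1/k_0}\ge e^{-O(d^{0.6})}g.$$

The rest of (i) follows from (1) and the identity $\varphi_{q_j}^t\varphi_{\bar q}^{1-t}=e^{t(t-1)|q_j-\bar q|^2/2}\varphi_{u_j}$.

The first claim of (ii) is a union of Gaussian and chi-squared tail bounds. At $x=u_j+z$ we have

$$\varphi_\theta(x)/\varphi_{u_j}(x)=\exp\big(-|u_j-\theta|^2/2+\langle z,\theta-u_j\rangle\big).$$

For $\theta=tq_j,\ q_j,\ q_k,\ \bar q$, the quantity $|u_j-\theta|^2/2$ equals $0,\ (t-1)^2s,\ (t^2+1)s,\ t^2s$ respectively, up to $O(d^{0.6})$. The comparison with $p$ follows from $|x|^2=(1+t^2\rho)d+O(\Delta)$. □

Define $\Gamma:L^2(H)\to L^2(\mathbb R^d)$ by $\Gamma\phi=\int\phi(q)\sqrt{\varphi_{2q}}\,H(dq)$.

**Lemma 6.2.** The eigenvalues of $\Gamma^*\Gamma$ sum to one. For fixed $\kappa>0$, those outside $[e^{-\kappa d}/R,\ e^{\kappa d}/R]$ sum to at most $e^{-c'd}$. Moreover, $R\ge D_0$.

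*Proof.* The kernel of $\Gamma^*\Gamma$ is $e^{-|q-q'|^2/2}$. For $d=1$ its eigenvalues on $L^2(H)$ are $\xi^k/(1+\xi)^{k+1}$, $k\ge0$ (Rasmussen & Williams, 2006, Section 4.3.1). They form a geometric distribution of entropy $S(\rho)$. In dimension $d$ they form its $d$-fold product, so Chernoff's bound gives the concentration claim. Entropy is at least minus the logarithm of the collision probability, which here equals $1/(1+2\xi)=(1+4\rho)^{-1/2}$. Hence $R\ge D_0$. □

### 6.2. Proof of Theorem 3.3

For $j\le K$, let $U_j$ consist of all weights and all locations except $q_j$. Define

$$f_j=\frac{f_G-w_j\varphi_{q_j}}{1-w_j},\qquad Z_j=\prod_{i=1}^n\frac{f_G(x_i)}{f_j(x_i)}.$$

The density $f_j$ depends only on $U_j$. Call a measure $\mu$ on $\mathbb R^d$ *$M$-spread* if its mass is at most one and $\mu\le MH$.

**Lemma 6.3.** Suppose that $M\ge1$ and measurable sets $Q_j=Q_j(U_j,X)\subset\mathbb R^d$ satisfy the following.

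(a) With probability at least $p_0-o(1)$, some $j\le K$ has $q_j\in Q_j$ and $Z_j\le M$.

(b) For every $j$, every $U_j$ and any $2^b$ fixed $M$-spread measures $\mu_\sigma$, a sample $X\sim f_j^{\otimes n}$ has $\max_\sigma\mu_\sigma(Q_j)>d^{-7}$ with probability at most $d^{-3}/M$.

Then every $b$-bit summary has error at least $p_0-o(1)$.

*Proof.* Let $\pi(G\mid X)$ and $\nu_\sigma(G)$ denote densities with respect to $\Pi$, discarding any singular part of $\nu_\sigma$. With $\sigma=\sigma(X)$, one minus the error equals

$$\mathbb E\min\{1,\nu_\sigma(G)/\pi(G\mid X)\}\le1/d+\mathbb P\big(\pi(G\mid X)\le d\,\nu_\sigma(G)\big).$$

Since $K=d^2$, it suffices to show for each $j$ that the event

$$\pi(G\mid X)\le d\,\nu_\sigma(G),\qquad q_j\in Q_j,\qquad Z_j\le M\tag{2}$$

has probability $O(d^{-3})$.

Factor both densities into a marginal for $U=U_j$ and a conditional for $q_j$ with respect to $H$. Then $\pi(q_j\mid U,X)=Z_j/\bar Z$, where $\bar Z=\int Z_j\,H(dq_j)$ is the density of $X$ given $U$ with respect to $f_j^{\otimes n}$. We have $\mathbb P(\bar Z<d^{-4})\le d^{-4}$. By Markov's inequality, $\mathbb P(\nu_\sigma(U)>d^3\pi(U\mid X))\le d^{-3}$. Outside these two events, (2) implies

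$$\pi(q_j\mid U,X)\le d^4\min\{\nu_\sigma(q_j\mid U),M\}.\tag{3}$$

Apply (b) to the measures $\mu_\sigma=\min\{\nu_\sigma(\cdot\mid U),M\}H$. By a change of measure, the probability that $Z_j\le M$ and $\max_\sigma\mu_\sigma(Q_j)>d^{-7}$ is at most $d^{-3}$. Given any $(U,X)$ for which this maximum is at most $d^{-7}$, the probability that $q_j\in Q_j$ and (3) holds is at most $d^4\cdot d^{-7}$. □

The next lemma provides condition (b). Let $f$ be a density and let $\psi_q(x)\in[0,1]$ be jointly measurable. We regard $\psi(x)$, the function $q\mapsto\psi_q(x)$, as an element of $L^2(H)$. Put

$$T_q=\sum_i\psi_q(x_i)-n\int\psi_qf,\qquad V_q=n\int\psi_q^2f,\qquad\Sigma=n\int\psi(x)\otimes\psi(x)f(x)\,dx.$$

**Lemma 6.4.** Let $M\ge1$ and $d^{40}M(b+1)\le D\le e^{O(d)}$. Suppose that thresholds $\tau_q$ and a number $\zeta\ge0$ satisfy the following.

(A) For each $q$, either $\tau_q=\frac12$ and $V_q\le d^{-10}$, or $d^{0.01}\le\tau_q\le d$ and $V_q\le2\tau_q$.

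(B) $\|\psi(x)\|^2\le1/D$ for all $x$.

(C) The eigenvalues of $\Sigma$ above $1/D$ sum to at most $\zeta$.

Let $X\sim f^{\otimes n}$ and $Q=\{q:T_q\ge\tau_q\}$. Then for any $2^b$ fixed $M$-spread measures,

$$\mathbb P\big(\max_\sigma\mu_\sigma(Q)>d^{-7}\big)\le e^{-d^2}+2d^{10}M\zeta.$$

*Proof.* We use two published inequalities.

- *Matrix Chernoff* (Tropp, 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $r$. If its mean has norm at most $\ell r$, then its norm exceeds $6\ell r$ with probability at most $k2^{-6\ell}$.
- *Convex concentration* (Talagrand, 1995). A convex $L$-Lipschitz function of independent vectors, each ranging over a set of diameter at most $\sqrt2$, exceeds its median by $u$ with probability at most $2e^{-u^2/(8L^2)}$.

Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $1/D$. Write $T'=PT$ and $T''=T-T'$, so that $\mathbb E\|T''\|^2\le\zeta$.

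We generate $X$ in two stages. First draw a pool of i.i.d. points $x_{il}\sim f$, for $i\le n$ and $l\le\ell=d^{25}$. Then pick each $x_i$ uniformly from row $i$. Except with probability $\frac12e^{-d^2}+d^{10}M\zeta$, the pool has three properties.

1. *Outside a set of $q$ of $H$-measure $e^{-d^2}$, both $\ell^{-1}\sum_{i,l}\psi_q(x_{il})$ and $\ell^{-1}\sum_{i,l}\psi_q(x_{il})^2$ are within $d^{-10}$ of their means.* Since $V_q\le2d$, Bernstein's inequality bounds the failure probability for each $q$ by $e^{-cd^4}$. Now apply Markov's inequality.

2. *The map $(c_{il})\mapsto\sum c_{il}P\psi(x_{il})$ has squared norm at most $8\ell/D$.* As $\mathrm{tr}\,\Sigma\le2d$, at most $2de^{3d^2}$ eigenvalues lie in $[e^{-3d^2},1/D]$. On their span, matrix Chernoff gives the bound $6\ell/D$. Now project onto the eigenspaces with smaller eigenvalues. The resulting Gram matrix has diagonal at most $1/D$, and its off-diagonal part has expected squared Frobenius norm at most $2d\ell^2e^{-3d^2}$. Its norm is therefore at most $2/D$, except with probability $e^{-2d^2}$.

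3. *$\mathbb E[\|T''\|^2\mid\text{pool}]\le d^{-10}/M$.* This is Markov's inequality.

Fix such a pool and define $\Phi_\sigma(v)=\|(v-\tau+\frac12)_+\|_{L^2(\mu_\sigma)}$. This function is convex and $\sqrt M$-Lipschitz on $L^2(H)$, and $\mu_\sigma(Q)\le4\Phi_\sigma(T)^2$.

For $q$ outside the exceptional set, the conditional mean of $(T_q-\tau_q+\frac12)_+^2$ is at most $3d^{-10}$. In the first alternative of (A) this is a second-moment bound. In the second it follows from Bernstein's inequality. The exceptional set contributes at most $Mn^2e^{-d^2}$ to $\Phi_\sigma(T)^2$. Hence $\Phi_\sigma(T)$ has conditional mean at most $2d^{-5}$. By property 3, $\Phi_\sigma(T')$ has conditional median at most $6d^{-5}$.

By property 2, $\Phi_\sigma(T')$ is a convex $\sqrt{8\ell M/D}$-Lipschitz function of the $n$ indicator vectors that describe the second stage. So $\max_\sigma\Phi_\sigma(T')\le7d^{-5}$, except with probability

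$$2^{b+1}\exp\big(-D/(64d^{35}M)\big)\le\tfrac12e^{-d^2}.$$

Finally, $\sqrt M\|T''\|\le d^{-5}$ except with unconditional probability $d^{10}M\zeta$. Outside these events, $\mu_\sigma(Q)\le256d^{-10}\le d^{-7}$ for all $\sigma$. □

We measure the detectability of an atom by

$$J(w,q;f)=n\int\frac{(w\varphi_q)^2}{f+w\varphi_q}.$$

Call an index $j\in(k_0,K]$ *critical* for $G$ if $G$ is typical, $|\ln(w_j/\beta)|\le d^{0.65}$, and $d^{0.02}\le J(w_j,q_j;f_j)\le d^{0.08}$.

**Lemma 6.5.** If $m\ge e^{-d^{0.88}}$, then whp some index is critical.

*Proof.* Use the Poisson representation. Condition on the points with $v_k\ge\beta e^{d^{0.9}}$, and let $h$ be the sum of their terms $v_k\varphi_{q_k}$. Whp there are $\Theta(d)$ such points, $G$ is typical, and $d^{-0.01}\le W\le d^{0.01}$.

On this event, $|\ln J(\beta,q_K;h)|=O(d^{0.6})$. The upper bound follows from Lemma 6.1(i) and $y^2/(1+y)\le y^t$. The lower bound follows by integrating over $A_K(d^{0.6})$, since $a^2/(m+a)\ge\frac12$.

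Given fewer than $K$ conditioned points, $q_K$ still has law $H$. So, whp over the conditioning, the estimate holds with $q_K$ replaced by any $q$ in a set of $H$-measure $1-o(1)$.

The derivative of $\ln J(v,q;h)$ with respect to $\ln v$ lies in $[1,2]$. For each such $q$, the values of $v$ with $J(v,q;h)\in[d^{0.04},d^{0.06}]$ therefore form an interval of logarithmic length at least $0.01\ln d$. On this interval $|\ln(v/\beta)|=O(d^{0.6})$, so the region is disjoint from the conditioned one. Its Poisson intensity is $\Omega(\ln d)$. Whp it contains a point $(v_j,q_j)$, and typicality forces $k_0<j\le K$.

It remains to account for the other atoms. Let $h'$ be the sum of $v_k\varphi_{q_k}$ over the unconditioned $k\ne j$, and let $y=v_j\varphi_{q_j}/h$. We have the variational formula

$$J(v,q;f)=\sup_\psi\ n\int\big(2\psi v\varphi_q-\psi^2(f+v\varphi_q)\big).$$

Taking $\psi=y/(1+y)$ gives

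$$0\le J(v_j,q_j;h)-J(v_j,q_j;h+h')\le n\int\min\{1,y^t\}\,h'.$$

By Lemma 6.1(i), $y(x)\le\beta e^{\langle x,q_j-\bar q\rangle+o(d)}$. By (1), each atom $k\le K$ of $h'$ thus contributes at most

$$n\beta^{1+t}e^{t^2s+o(d)}=\beta e^{s+o(d)}\le e^{-s+o(d)}.$$

The atoms beyond $K$ contribute $o(1)$ in total. Finally, $J(w_j,q_j;f_j)$ is within a factor two of $J(v_j,q_j;h+h')/W$. So $j$ is critical. □

**Proof of Theorem 3.3.** Let $b\le n^{\mathcal E-\eta}$. Fix $j$ and $U_j$, and write $f=f_j$ and $w=w_j$. For a candidate location $q$, every notion below refers to the measure $G$ obtained by setting $q_j=q$. Let $y_q=w\varphi_q/f$. Lemma 6.1(ii) and Markov's inequality give, for every $x$,

$$H\{q:\ G\text{ is typical and }x\in A_j(\Delta)\}\le e^{O(\Delta)}/D_0.\tag{4}$$

If $\psi_q$ vanishes unless the event in (4) holds, then Cauchy–Schwarz gives

$$\|\Sigma\|\le e^{O(\Delta)}D_0^{-1}\sup_qV_q.\tag{5}$$

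We verify the conditions of Lemma 6.3 for $Q_j=\{q:T_q\ge\tau_q\}$ in two cases. When $\gamma\rho<1$, only the first occurs.

**Case $m\ge e^{-d^{0.88}}$.** Fix a small $\kappa>0$ and let $A=A_j(\kappa d)$. If $j$ is critical, put

$$\psi_q=\mathbf 1_A\,\frac{y_q}{1+y_q},\qquad\tau_q=\tfrac12J(w,q;f).$$

Otherwise put $\psi_q=0$ and $\tau_q=\frac12$. Take $M=e^{d^{0.98}}$ and $D=n^{\mathcal E-\eta/2}$.

Condition (A) holds because $n\int\psi_q^2(f+w\varphi_q)\le J(w,q;f)$. By Lemma 6.1(ii),

$$\psi_q^2\le e^{O(\kappa d)}\min\{1,a/m\}^2\le e^{O(\kappa d)}/m.$$

With (4), this gives $\|\psi(x)\|^2\le e^{O(\kappa d)}/N$, which implies (B) for small $\kappa$.

If $\gamma\rho\ge2/5$, then $N\le D_0e^{o(d)}$, and (5) gives (C) with $\zeta=0$.

If $\gamma\rho<2/5$, then $t=2$ and $m\ge e^{cd}$. Write $\Sigma=\Psi^*\Psi$, where $\Psi:L^2(H)\to L^2(\mathbb R^d)$ has kernel $\sqrt{nf(x)}\,\psi_q(x)$. For those $q$ that make $j$ critical, replace $\psi_q$ by $y_q$. This changes $\Psi$ by at most $e^{-c'd}$ in Hilbert–Schmidt norm, because Lemma 6.1 gives

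$$n\int(y_q-\psi_q)^2f\le n\int_{A^c}y_q^2f+\sup_Ay_q^2\cdot n\int y_q^2f\le e^{-2c'd}.$$

The new kernel has the form $\sqrt{g(x)/f(x)}\cdot\sqrt{\varphi_{2q}(x+\bar q)}\cdot k(q)$, where both outer factors are at most $e^{o(d)}$. It is thus a translate of $\Gamma$, composed with two multiplication operators of norm $e^{o(d)}$. By Lemma 6.2, we can write $\Psi=\Psi_1+\Psi_2$ with

$$\|\Psi_1\|^2\le e^{2\kappa d}/R\le\frac1{4D},\qquad\|\Psi_2\|_{\rm HS}\le e^{-c'd}.$$

Let $P^\perp$ project onto the $r$ eigenvectors of $\Sigma$ with eigenvalue above $1/D$. Then

$$\sqrt{r/D}\le\|\Psi P^\perp\|_{\rm HS}\le\tfrac12\sqrt{r/D}+e^{-c'd}.$$

Hence $\|\Psi P^\perp\|_{\rm HS}\le2e^{-c'd}$, and (C) holds with $\zeta=4e^{-2c'd}$. Since $M=e^{o(d)}$, Lemma 6.4 yields (b) in both subcases.

For (a), use Lemma 6.5 and condition on a $G$ with a critical index $j$. Write $q=q_j$, $J=J(w,q;f)$ and $\omega=nfy_q^2/(1+y_q)$. Then $\int\omega=J$ and $\omega\le e^{O(d^{0.65})}\varphi_{u_j}$. Under $f_G=(1-w)f+w\varphi_q$, the score $T_q$ has variance at most $J$ and mean

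$$\int_A\omega-nw\int\psi_qf\ge J-o(1)-w\sqrt{nJ}=J-o(1),$$

by (1). Chebyshev's inequality shows that $q_j\in Q_j$ whp.

To bound $Z_j$, we use $1-w\le f_G/f\le1+y_q$. Bounding the divergence by its symmetrization,

$$n\,\mathrm{KL}(f_G\|f)\le nw\int(\varphi_q-f)\ln\frac{f_G}f\le\int\omega\,\big(1+\ln(1+y_q)\big)+2nw^2.$$

On $A_j(d^{0.85})$ we have $\ln(1+y_q)=O(d^{0.88})$. Elsewhere $\ln(1+y_q)\le C(d+|x-u_j|^2)$, and that region has $\varphi_{u_j}$-measure at most $e^{-cd^{0.7}}$. By Cauchy–Schwarz it contributes $o(1)$.

Therefore $\mathbb E(\ln Z_j)_+\le n\,\mathrm{KL}(f_G\|f)+1=O(d^{0.96})$, and $Z_j\le M$ whp. So (a) holds with $p_0=1$.

**Case $m<e^{-d^{0.88}}$.** Now $t=1$, $u_j=q$ and $\beta=1/n$. If $G$ is typical and $j>k_0$, let $\psi_q$ be the indicator of

$$A_j(d^{0.85})\cap\{nf\le d^{-10}\varphi_q\}.$$

Otherwise let $\psi_q=0$. Take $\tau_q=\frac12$, $M=e^{d^{0.86}}/m$ and $D=D_0e^{-d^{0.86}}$.

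Then $V_q\le d^{-10}$, and (4) and (5) give (B) and (C) with $\zeta=0$. Since $D/M=Ne^{-o(d)}\ge n^{\mathcal E-o(1)}$, Lemma 6.4 yields (b).

Whp no atom beyond $K$ generates an observation, and no atom $j\le K$ with $w_j>d/n$ generates exactly one. So with probability $1-e^{-\alpha}-o(1)$, the measure $G$ is typical and some $j\in(k_0,K]$ with $w_j\le d/n$ generates exactly one observation.

For a fixed $j$, condition on such a $G$ and on the index of that observation. The observation has law $\varphi_{q_j}$, and the others are i.i.d. from $f$. Except with probability $O(d^{-3})$, two things happen.

- The distinguished observation has $\psi_{q_j}=1$ and $y_{q_j}\le e^{O(d^{0.85})}/m$. This follows from Lemma 6.1(ii), together with Markov's inequality for $\sum_{k>K}w_k\varphi_{q_k}/\varphi_{q_j}$.
- The product of $f_G/f$ over the other observations, which has mean one, is at most $d^3$.

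These imply $T_{q_j}\ge1-d^{-10}$ and $Z_j\le M$. Summing the failure probabilities over $j\le K$ proves (a) with $p_0=1-e^{-\alpha}$. □

### 6.3. Proof of Theorem 3.4

Choose $\kappa>0$ small in terms of $\eta,\rho,\gamma$, and then $\delta>0$ small in terms of these and $\kappa$. Put $\varepsilon=e^{-10\delta d}$. Call an atom *heavy* if its weight is at least $\beta e^{\delta d}$, and *light* otherwise.

**A finite family of mixtures.** Let $\mathcal V_0\subset L^2(\mathbb R^d)$ be spanned by the eigenvectors of $\Gamma\Gamma^*$ with eigenvalue at least $e^{-\kappa d}/R$. By Lemma 6.2, $\dim\mathcal V_0\le Re^{\kappa d}$ and

$$\int\mathrm{dist}(\sqrt{\varphi_{2q}},\mathcal V_0)^2H(dq)\le e^{-c'd},$$

where $c'$ does not depend on $\delta$. We add two conditions to typicality, both of which hold whp:

- no weight lies in $[1-1/d,\,1+1/d]\cdot\beta e^{\delta d}$;
- $\mathrm{dist}(\sqrt{\varphi_{2q_j}},\mathcal V_0)\le\varepsilon^2$ for all $j\le K$.

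For typical $G$, form $[G]$ by keeping the first $K$ atoms, rounding their coordinates and log-weights to multiples of $n^{-3}$, and renormalizing. These measures form a family $\mathcal G$ of size at most $e^{d^5}$. They satisfy the typicality conditions up to factors of two in the tolerances, so Lemma 6.1 applies to them.

On the ball $\Omega=\{|x|\le d\}$ we have $f_G\ge(1-n^{-2})f_{[G]}$, and $f_{[G]}$ has mass at most $e^{-cd^2}$ outside $\Omega$. In particular, $\mathrm{TV}(f_G^{\otimes n},f_{[G]}^{\otimes n})=o(1)$, and whp all data lie in $\Omega$.

Let $G_*$ be the measure that generated the data, and let $F_*=[G_*]$. We let the encoder see $G_*$. This is harmless: once the distributions $\nu_\sigma$ are fixed, an encoder that picks the one closest to $\Pi_X$ does at least as well.

Write $\mathrm{Hel}^2(F,F')=\int(\sqrt{f_F}-\sqrt{f_{F'}})^2$ and

$$\mathcal N=\{F\in\mathcal G:\ n\,\mathrm{Hel}^2(F,F_*)\le d^6\}.$$

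Under $f_F^{\otimes n}$, the likelihood of $F'$ reaches that of $F$ with probability at most $e^{-n\mathrm{Hel}^2(F,F')/2}$. So the maximum likelihood estimate $\hat F$ in $\mathcal G$ satisfies $n\,\mathrm{Hel}^2(\hat F,F_*)\le4d^5$ whp. A posterior draw $G$ has the same joint law with $X$ as $G_*$ does. By the triangle inequality,

$$\text{whp a posterior draw }G\text{ is typical and }[G]\in\mathcal N.\tag{6}$$

**Lemma 6.6.** Let $F,F'\in\mathcal G$ satisfy $n\,\mathrm{Hel}^2(F,F')\le d^6$. Then their heavy atoms can be matched bijectively so that matched locations and log-weights differ by at most $2e^{-\delta d/3}$.

*Proof.* Pair an atom of $F$ with an atom of $F'$ if their distance is at most $\sqrt s/10$. Atoms of one measure are $(2-o(1))\sqrt s$ apart, so this splits the atoms into pairs and singletons, which we call groups.

For a pair with heavier atom $(w,q)$ and partner $(w',q')$, define the discrepancy

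$$\chi=w\min\big\{1,\max\{1-w'/w,\ |q-q'|\}\big\}.$$

For a singleton put $w'=0$ and $\chi=w$. Let $r(w)=\beta+\sqrt{w\beta/a}$, and choose the group that maximizes $\chi/r(w)$. We may assume that $\chi>0$ and, by symmetry, that $(w,q)$ belongs to $F$. We show that $\chi/r(w)\le e^{o(d)}$.

The map $v\mapsto v/r(v)$ is increasing and $\chi\le w$. By maximality, every singleton therefore has weight at most $\chi$. By maximality and (1), every pair has discrepancy at most $\chi r(1)/\beta\le2e^{ts}\chi$.

Let $x=tq+z$ with $z$ standard Gaussian. Whp $|z|\le2\sqrt d$ and $|\langle z,\theta\rangle|\le d^{0.6}$ for all atoms $\theta$ of both measures. For such $\theta$, and for $\theta$ on a segment between two atoms,

$$\varphi_\theta(x)/\varphi_q(x)=\exp\big(t\langle q,\theta\rangle-2ts+s-|\theta|^2/2+o(d)\big).\tag{7}$$

For any other singleton, this ratio is $e^{-t|\theta-q|^2/2+o(d)}\le e^{-cd}$. Any other pair contains an atom of $F$ that is nearly orthogonal to $q$. Along the segment of that pair, $\langle q,\theta\rangle\le0.15s$ and $s-|\theta|^2/2\le0.14s$, so the ratio is at most $e^{-1.7ts}$.

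By the mean value theorem, a pair contributes to $f_F-f_{F'}$ at most $O(\sqrt d)$ times its discrepancy times the largest $\varphi_\theta(x)$ on its segment. So all other groups together contribute at most $e^{-cd}\chi\varphi_q(x)$.

With probability at least $0.6$, the chosen group contributes at least $\chi\varphi_q(x)/(4d)$ in absolute value. This is clear for a singleton. A pair contributes $w\varphi_q(x)(1-e^Y)$, where $Y$ is Gaussian with standard deviation $|q-q'|$ and mean $\ln(w'/w)+O(\sqrt d\,|q-q'|)$. There are two possibilities.

- If $|q-q'|\ge\chi/(wd)$, then $|Y|\ge\chi/(2wd)$ with probability at least $0.6$.
- Otherwise $1-w'/w=\chi/w$, and $Y\le-\chi/(2w)$ whp.

In both, the claim follows from $|1-e^Y|\ge\frac12\min\{1,|Y|\}$.

Thus $|f_F-f_{F'}|\ge\chi\varphi_q/(5d)$ on a set of $\varphi_{tq}$-measure at least $\frac12$. On that set, (7) gives $f_F\le(w+e^{-2ts+o(d)})\varphi_q$, and $n\varphi_q=e^{o(d)}(a/\beta)\varphi_{tq}$. Using $(\sqrt u-\sqrt v)^2\ge(u-v)^2/(4u+2|u-v|)$ and then (1), we obtain

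$$d^6\ge n\,\mathrm{Hel}^2(F,F')\ge e^{-o(d)}\frac{a\chi^2}{\beta(w+e^{-2ts})}\ge e^{-o(d)}\frac{\chi^2}{r(w)^2}.$$

So every group has $\chi\le e^{o(d)}r(w)$. If $w\ge\beta e^{\delta d}$, this gives $\chi/w\le e^{-\delta d/3}$. Such a group is a pair, and the gap around the threshold makes both of its atoms heavy. □

**The heavy part.** For $F\in\mathcal G$, let $h_F$ be the part of $f_F$ that comes from heavy atoms. It is a background for $F$. Write $h_*=h_{F_*}$ and $f_*=f_{F_*}$. Let $\varrho_k(x)\in[0,1]$ be the share of the $k$-th heavy atom in $h_*(x)$.

For $F\in\mathcal N$, Lemma 6.6 gives $h_F/h_*=\sum_k\varrho_ke^{L_k}$, where the $L_k$ are affine and $|L_k|\le e^{-\delta d/4}$ on $\Omega$. In particular, $\frac12\le h_F/h_*\le2$ on $\Omega$.

By Taylor expansion, both $\ln(h_F/h_*)$ and $h_*/h_F$ are within $n^{-2}$ on $\Omega$ of polynomials in $x$ and the $\varrho_k(x)$. Their degree is bounded independently of $n$, and their coefficients are at most $\mathrm{poly}(d)$. Let $\mathcal P$ be the space of polynomials of this degree. Its dimension is $\mathrm{poly}(d)$.

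**The light part.** For a light atom $j$ of $F\in\mathcal G$, put $y_j=w_j\varphi_{q_j}/h_F$ and $A_j=A_j(\kappa d)$. By Lemma 6.1 and the choice of $\delta$,

$$n\int h_Fy_j^t\le e^{3\delta d},\qquad n\int_{A_j^c}h_Fy_j^t\le\varepsilon^4.\tag{8}$$

Apply the first bound to $F_*$ and use $y\le1+y^t$. For every bounded $\phi\ge0$ this gives

$$n\int\phi f_*\le Kn\int\phi h_*+Ke^{3\delta d}\sup\phi.\tag{9}$$

Define the truncations

$$y_j^-=y_j\mathbf 1\{x\in A_j\text{ or }y_j\le\varepsilon\},\qquad v_F=\ln\Big(1+\sum_{j\text{ light}}y_j^-\Big),\qquad f_F^-=h_Fe^{v_F}.$$

Then $f_F^-\le f_F$. Since $y\le y^t/\varepsilon$ for $y>\varepsilon$, (8) gives $n\int(f_F-f_F^-)\le K\varepsilon^3$.

**Lemma 6.7.** Let $\tilde{\mathcal L}(G)$ vanish unless $G$ is typical and $[G]\in\mathcal N$. Suppose that whp, uniformly over such $G$,

$$e^{-o(1)}\prod_if^-_{[G]}(x_i)\le\tilde{\mathcal L}(G)\le e^{o(1)}\prod_if_{[G]}(x_i).$$

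Then the distribution proportional to $\tilde{\mathcal L}\,d\Pi$ is whp within $o(1)$ of $\Pi_X$ in total variation.

*Proof.* Let $\mathcal L(G)=\prod_if_G(x_i)$. When the data lie in $\Omega$ and the hypothesis holds, $\tilde{\mathcal L}\le(1+o(1))\mathcal L$ everywhere.

For a posterior draw $G$, consider

$$\mathbf 1\{G\text{ typical}\}\prod_i\mathbf 1_\Omega(x_i)\frac{f^-_{[G]}(x_i)}{f_G(x_i)}.$$

This variable is at most $1+o(1)$, and its mean is $\mathbb E\big[\mathbf 1\{G\text{ typical}\}(\int_\Omega f^-_{[G]})^n\big]=1-o(1)$. So it tends to one in probability. By (6), $\tilde{\mathcal L}(G)/\mathcal L(G)$ does too. Hence $\int|\tilde{\mathcal L}/\mathcal L-1|\,d\Pi_X\to0$ in probability. □

Write $\|v\|^2=n\int_\Omega v^2h_*$ and $D_1=\max\{1,\min\{N,R\}\}=n^{\mathcal E+o(1)}$.

**Lemma 6.8.** There are a set $B\subset\Omega$ and a space $\mathcal V$ of functions on $\Omega$, both determined by $F_*$, such that $n\int_Bh_*$ and $\dim\mathcal V$ are at most $D_1e^{O(\kappa d)}$. For every $F\in\mathcal N$ there is $\hat v_F\in\mathcal V$ with

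$$\|\hat v_F\|\le e^{2\delta d},\qquad\sup_{\Omega\setminus B}|v_F-\hat v_F|\le2K\varepsilon,\qquad\|(v_F-\hat v_F)\mathbf 1_{\Omega\setminus B}\|\le e^{-7\delta d}.$$

*Proof.* We give one construction of size $Ne^{O(\kappa d)}$ and, for $\gamma\rho<2/5$, one of size $Re^{O(\kappa d)}$. This suffices, because $N\le D_0e^{o(d)}\le Re^{o(d)}$ when $\gamma\rho\ge2/5$.

*Storing points.* Let $\mathcal V=\{0\}$ and $B=\{x\in\Omega:\ nh_*\le Ne^{C\kappa d}p\}$. Then $n\int_Bh_*\le Ne^{C\kappa d}$.

For a large enough constant $C$, Lemma 6.1(ii) and $h_*\le2h_F$ show that $B$ contains $A_j$ for every light atom $j$ of every $F\in\mathcal N$. On $\Omega\setminus B$ we therefore have $y_j^-\le\varepsilon$ and $(y_j^-)^2\le y_j^t$. Hence $v_F\le K\varepsilon$ there, and (8) gives $\|v_F\mathbf 1_{\Omega\setminus B}\|\le2K\varepsilon^2$.

*Storing linear statistics.* Let $\gamma\rho<2/5$, so that $t=2$ and $m\ge e^{cd}$. By Lemma 6.1(ii), $y_j\le\varepsilon$ on $A_j$. Thus $y_j^-\le\varepsilon$ everywhere. From (8) and $|\ln(1+y)-y|\le y^2$, we get

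$$\|v_F\|\le e^{2\delta d},\qquad\Big\|v_F-\sum_jy_j\Big\|\le K\varepsilon e^{2\delta d}+2K\varepsilon^2.\tag{10}$$

Let $g_*$ and $\bar q_*$ be the quantities $g$ and $\bar q$ for $F_*$. Let $\mathcal V$ be spanned by the functions

$$x\mapsto P(x)\,\frac{\sqrt{g_*(x)}}{h_*(x)}\,\phi(x+\bar q_*),\qquad P\in\mathcal P,\quad\phi\in\mathcal V_0.$$

Its dimension is at most $\mathrm{poly}(d)\,Re^{\kappa d}$. For a light atom of $F\in\mathcal N$,

$$\sqrt{nh_*}\;y_j=k_j\,\frac{h_*}{h_F}\sqrt{\frac{g_*}{h_*}}\,\sqrt{\varphi_{2q_j}(\cdot+\bar q_*)},\qquad k_j^2=nw_j^2e^{s+|q_j-\bar q_*|^2}\le e^{2\delta d+o(d)}.$$

Here $g_*/h_*\le e^{o(d)}$. The factor $h_*/h_F$ is at most two and is uniformly within $n^{-2}$ of an element of $\mathcal P$. The function $\sqrt{\varphi_{2q_j}}$ is within $2\varepsilon^2$ of $\mathcal V_0$. Therefore $\mathrm{dist}(y_j,\mathcal V)\le\varepsilon$. By (10), the orthogonal projection $\hat v_F$ of $v_F$ onto $\mathcal V$ satisfies the two norm bounds.

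Let $(\phi_l)$ be an orthonormal basis of $\mathcal V$, and let $B=\{x\in\Omega:\sum_l\phi_l(x)^2>\varepsilon^4\}$ be the set of points of high leverage. Markov's inequality gives $n\int_Bh_*\le\varepsilon^{-4}\dim\mathcal V$. On $\Omega\setminus B$, Cauchy–Schwarz gives $|\hat v_F|\le\varepsilon^2e^{2\delta d}\le\varepsilon$. Since $0\le v_F\le K\varepsilon$, the uniform bound follows. □

**Proof of Theorem 3.4.** The encoder sends:

1. the measure $F_*$;
2. the sum over the data of each monomial of $\mathcal P$, to accuracy $n^{-2}$;
3. the data points in $B$, to accuracy $n^{-3}$;
4. the sums $\sum_{x_i\notin B}\phi_l(x_i)$ for an orthonormal basis $(\phi_l)$ of $\mathcal V$, to accuracy $n^{-2}/(1+\dim\mathcal V)$.

By (9) and Markov's inequality, whp at most $D_1e^{O(\kappa d)}$ data points lie in $B$. Each number in the message takes $\mathrm{poly}(d)$ bits. For small $\kappa$ the total is at most $n^{\mathcal E+\eta}$. On the exceptional events, which have probability $o(1)$, the encoder sends a default message.

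For $F\in\mathcal N$, let $\tilde f_F$ equal $f_F$ on $B$ and $f_F^-$ elsewhere. Then

$$\sum_i\ln\frac{\tilde f_F}{h_*}(x_i)=\sum_i\ln\frac{h_F}{h_*}(x_i)+\sum_{x_i\in B}\ln\frac{f_F}{h_F}(x_i)+\sum_{x_i\notin B}\hat v_F(x_i)+\sum_{x_i\notin B}(v_F-\hat v_F)(x_i).$$

Items 2, 3 and 4 determine the first three sums up to $o(1)$. For the second sum we use that $\ln(f_F/h_F)$ is $O(\sqrt d)$-Lipschitz.

The decoder replaces the last sum by $n\int_{\Omega\setminus B}(v_F-\hat v_F)f_*$. At a cost of $o(1)$ in probability, we may take the data to be i.i.d. from $f_*$. The summands are bounded by $2K\varepsilon\le e^{-9\delta d}$. By (9) and Lemma 6.8, their total variance is at most $e^{-13\delta d}$. Bernstein's inequality shows that the replacement errs by more than $e^{-\delta d}$ with probability at most $2\exp(-ce^{8\delta d})$. This survives a union bound over the at most $e^{d^5}$ members of $\mathcal N$.

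So whp the decoder knows $\prod_i\tilde f_F(x_i)$ for all $F\in\mathcal N$, up to a common factor and a further factor $e^{o(1)}$. It reweights each typical $G$ with $[G]\in\mathcal N$ by its estimate for $[G]$, gives all other $G$ weight zero, and normalizes the reweighted prior. The common factor cancels. Since $f_F^-\le\tilde f_F\le f_F$, Lemma 6.7 shows that the error is $o(1)$. □
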